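# How fast can all the search points of a convex minimization method converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fixed dimension $n$, suitable cutting-plane methods reduce the error of their *best* point geometrically. We ask which rates can be guaranteed at *every* point where the oracle is called. We consider Lipschitz convex functions of Hölder smoothness $s\ge1$ on a convex body; $s=1$ is the nonsmooth case and $s=2$ means a Lipschitz gradient. A geometric rate is attainable if $n\le2$. If $n=3$, the best rate at the $t$-th call is exactly $t^{-2s}$. For every $n\ge4$ the best exponent is $s$, and a product $\gamma_t$ of powers of $t$ and of its iterated logarithms is attainable if and only if $\sum\gamma_t^{1/s}=\infty$. The upper bounds use deterministic first-order methods and count only oracle calls. The lower bounds hold almost surely, along a subsequence of the calls, for randomized methods with any local oracle. In particular, if all search points count, the exponent 2 of the fast gradient method is optimal already in $\mathbb R^4$.

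**Key words:** bundle methods, cutting planes, oracle complexity, last iterate.

## 0. Introduction

**0.1.** A convex function $f$, given by an oracle, is to be minimized over a convex body $Q\subset\mathbb R^n$. Calls at the *search points* $x_1,\dots,x_t$ provide the cutting-plane model

$$f_t(x)=\max_{i\le t}\{f(x_i)+\langle f'(x_i),x-x_i\rangle\}.$$

Kelley's method [Ke 1960] jumps to a minimizer of this model, where $f$ may be large. Bundle methods, among them the level method of Lemaréchal, Nemirovskii and Nesterov [LNN 1991], were designed to damp these jumps. Yet the estimates of [LNN 1991] concern only a best or averaged point. Section 6.2 of that paper observes, for saddle-point problems, that the values at the search points behave well in tests although no estimate covers them. Likewise, the geometric convergence of the center-of-gravity method [Le 1965], [Nw 1965] is a statement about its best point.

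How far can stabilization be pushed? We measure it by the errors $\varepsilon(x_t)=f(x_t)-\min_Qf$ of all the search points, null steps and line-search trials included.

The closest earlier results are dimension-free. Nesterov and Shikhman [NS 2015] obtain $\varepsilon(x_t)=O(t^{-1/2})$ for Lipschitz functions. For unconstrained problems with a Lipschitz gradient, the search points of the fast gradient method [Ne 1983] satisfy $\varepsilon(x_t)=O(t^{-2})$; see [KF 2016]. Similar guarantees for stochastic variational inequalities are studied in [KA 2026]. The classical lower bounds with exponents $1/2$ and $2$ [NYu 1983] need a dimension that grows with $t$. In fixed dimension they leave open whether all search points could converge geometrically.

**0.2.** Let $\mathcal F_s$ be the normalized class of convex functions of smoothness $s$, defined in Section 1. A positive sequence $\gamma_t$ is *attainable* if some method achieves $\varepsilon(x_t)=O(\gamma_t)$, with positive probability, on each $f\in\mathcal F_s$. The constant may depend on $f$ and on the run, and the method may use derivatives of all orders.

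**Theorem.** *Let $s\ge1$ and let $Q\subset\mathbb R^n$ be a convex body of diameter at most 1.*

*(i) If $n\le2$, there is a method with $\varepsilon(x_t)\le C\cdot0.98^t$.*

*(ii) If $n=3$, there is a method with $\varepsilon(x_t)\le C_st^{-2s}$. No sequence $\gamma_t=o(t^{-2s})$ is attainable.*

*(iii) If $n\ge4$, there is a method with $\varepsilon(x_t)\le(C_sn/t)^s$. No sequence with $\sum\gamma_t^{1/s}<\infty$ is attainable. If, for large $t$,*

$$\gamma_t=t^{-a_0}(\ln t)^{-a_1}\cdots(\ln_kt)^{-a_k},\tag{0.1}$$

*where $\ln_k$ is the $k$-fold logarithm, then $\gamma_t$ is attainable if and only if $\sum\gamma_t^{1/s}=\infty$.*

*(iv) If $n\ge3$, then for every method on $\mathcal F_1$ there is a $C^\infty$ function in $\mathcal F_1$ on which, almost surely, $\varepsilon(x_t)$ does not tend to zero geometrically.*

*The positive statements are realized by deterministic first-order methods with search points in $Q$, uniformly over $\mathcal F_s$. Each negative statement is witnessed, for a given method and a given sequence, by a single function with a unique global minimizer, lying in the interior of $Q$.*

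Thus, from dimension three on, no stabilizing device can pass the geometric rate of the best point on to the whole sequence. For $s=2$ and $n=4$, no quasi-Newton, Newton or cutting-plane method has all its search points converge like $t^{-2-\delta}$, $\delta>0$, on the whole class.

The lower bounds produce infinitely many bad calls. These may be sparse, since a method can always repeat its best point. We make no claim about expected errors.

**0.3.** Here is an outline of the lower bound. One coordinate is used to keep the method away from the minimizers, so that a slight slope in the other $n-1$ coordinates stays hidden for as long as we wish. In those coordinates the function seems constant on a ball, and the minimizer may turn out to lie in any cap of that ball.

A step of length $\rho$ into unexplored ground may hit a wall and cost an error of order $\rho^s$. So the $t$-th call can safely advance only by about $\rho_t=\gamma_t^{1/s}$. If $\sum\rho_t<\infty$, a slope revealed late can no longer be followed, and the method must explore every cap in advance.

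There are about $h^{-(n-2)/2}$ disjoint caps of depth $h$, of total depth about $h^{(4-n)/2}$. For $n\ge4$ this does not tend to zero with $h$, while the tails of $\sum\rho_t$ do. For $n=3$, a family of $t$ caps has total depth about $1/t$, which leads to $\rho_t\approx t^{-2}$. For $n=2$ there are only two caps.

**0.4.** Section 1 states the problem, Section 2 gives the methods, and Section 3 proves the lower bounds. Several ingredients are borrowed.

- The planar method uses a product argument for Newton steps, like that of [LNN 1991, §4.3].
- The three-dimensional method adapts Dudley's approximation of convex sets [Du 1974].
- Replacing a call at a target point by a line search toward it is a known device; see [NGGD 2021].
- The recursion over coordinate slices in 2.2.4 follows the idea of [BBEKU 2018] for chasing nested convex bodies. Bounds on the total movement of centers also enter the level method of [LGD 2026].
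- Hiding a minimizer in nested intervals is the resisting-oracle technique of [NYu 1983]. Smooth convex counterexamples are built from nested sets, by other means, in [BP 2022].

**Main notations.** $|\cdot|$ is the Euclidean norm. $C$, $C_s$, $C_{n,s}$ denote constants that depend only on their subscripts and may change from line to line. The centroid of a compact convex set is taken in its affine hull.

## 1. Problem

**(Min)** *minimize $f(x)$ subject to $x\in Q$.*

**Assumptions on the data.** $Q\subset\mathbb R^n$ is compact and convex, with nonempty interior and diameter at most 1. Write $s=p+\nu$, with $p\ge0$ an integer and $0<\nu\le1$. For $g\in C^p(\mathbb R^n)$, let $[g]_s$ be the largest of:

- the Lipschitz constant of $g$;
- the numbers $\sup\|D^kg\|$ for $1\le k\le p$, in operator norm;
- the $\nu$-Hölder constant of $D^pg$.

$\mathcal F_s$ is the set of convex $f$ on $\mathbb R^n$ with $[f]_s\le1$. Note that $\mathcal F_s\subset\mathcal F_1$.

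**Oracle.** The methods of Section 2 receive $f(x)$ and an arbitrary subgradient $f'(x)$. Auxiliary computations are not counted.

For the lower bounds, a *method* is any rule that assigns to a function and a random seed a sequence $x_1,x_2,\ldots\in\mathbb R^n$, measurably in the seed, subject to the following *locality* condition. If $f$ and $g$ coincide and are $C^\infty$ near the first $t-1$ points generated on $f$, then the same seed generates the same first $t$ points on $g$.

**Accuracy measure.** $\varepsilon(x)=f(x)-f^*$, where $f^*=\min_Qf$.

## 2. Methods for (Min)

### 2.1. Notation

After $t$ calls we have the model $f_t\le f$, which is 1-Lipschitz, and the following objects.

*Best value:* $f^*(t)=\min_{i\le t}f(x_i)$.

*Level set:* $S(t)=\{x\in Q\mid f_t(x)\le f^*(t)\}$, with $S(0)=Q$.

The sets $S(t)$ decrease, and $S(t)$ contains every $x\in Q$ with $f(x)\le f^*(t)$. If a zero subgradient has been met, or if $S(t)$ has empty interior, then the best point is optimal. In that case the methods of 2.2.1 and 2.2.2 *terminate*, which means that they repeat this point forever.

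Put $q=(1-1/\mathrm e)^{1/n}$. We use Grünbaum's inequality [Gr 1960]: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/\mathrm e$ of its volume.

**Remark 2.1.1** (the classical centroid estimate). Let $X_1\supset\dots\supset X_{N+1}$, $N\ge1$, be nonempty compact convex sets with centroids $c_k$. Let $\varphi$ be convex on $\mathbb R^n$, with minimum $m$ and maximum $M$ on $X_1$. Assume that $X_{N+1}\supset\{x\in X_1\mid\varphi(x)<v\}$. Assume also that for each $k\le N$ some affine $\ell_k\le\varphi$ satisfies $\ell_k(c_k)\ge v$, and $\ell_k\le\ell_k(c_k)$ on $X_{k+1}$. Then

$$v-m\le q^N(M-m).\tag{2.1}$$

□ We have $v\le M$, and we may assume $v>m$. Let $0<\alpha<(v-m)/(M-m)$. Shrinking $X_1$ by the factor $\alpha$ toward a minimizer of $\varphi$ on $X_1$ gives a subset of $X_{N+1}$. Hence all $X_k$ have the same dimension $n'\le n$. No $\ell_k$ is constant on them, since $\ell_k\le m<v$ at that minimizer. Grünbaum's inequality gives $\alpha^{n'}\le(1-1/\mathrm e)^N$. ■

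In particular, suppose that $N$ of the first $t$ calls were made at the centroid of the current level set, and that the termination conditions do not hold. Then

$$f^*(t)-f^*\le q^N,\qquad\operatorname{vol}S(t)\le q^{nN}.\tag{2.2}$$

**Remark 2.1.2.** A compact convex set $X\subset\mathbb R^n$ lies within distance $(n!\operatorname{vol}X)^{1/n}$ of a hyperplane.

□ Choose $a_0,\dots,a_n\in X$, each as far as possible from the affine hull of its predecessors. These distances satisfy $h_1\ge\dots\ge h_n$. The set $X$ lies within $h_n$ of the affine hull of $a_0,\dots,a_{n-1}$, and it contains a simplex of volume at least $h_n^n/n!$. ■

**Remark 2.1.3.** There is $c_s\ge1$ with the following property. Let $g:\mathbb R\to\mathbb R$ satisfy $[g]_s\le1$ and have oscillation at most $\omega$ on an interval $J$ of length $\sigma$. Then $g$ is Lipschitz with constant $c_s(\omega/\sigma+\sigma^{s-1})$ on the concentric interval $3J$ of length $3\sigma$.

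□ For $s=1$ this is clear. Otherwise let $T$ be the Taylor polynomial of degree $p$ at the midpoint of $J$. On $3J$ we have $|g-T|\le C_s\sigma^s$ and $|g'-T'|\le C_s\sigma^{s-1}$. So $T$ has oscillation at most $\omega+C_s\sigma^s$ on $J$. Scaling and the equivalence of norms on polynomials of degree at most $p$ give $|T'|\le C_s(\omega+\sigma^s)/\sigma$ on $3J$. ■

### 2.2. Methods

For $n=1$, bisection gives $\varepsilon(x_t)\le2^{-t}$.

### 2.2.1. Five-Point Method ($n=2$)

**A. Description**

**$k$-th cycle:** let $S_k=S(5k-5)$.

1) Call the oracle at the centroid of $S_k$.

2) For each of the two coordinates, call it at a point of $S_k$ where the coordinate is largest and at one where it is smallest.

3) Test for termination.

**B. Efficiency estimate.** For $f\in\mathcal F_1$, $k\ge1$ and $t>10k$,

$$\varepsilon(x_t)\le(11+5k)q^k.$$

Since $q^{1/10}<0.98$, this proves part (i) of the Theorem.

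**Proof.** We may assume that cycle $2k+1$ takes place. Put $\delta=q^k$.

**B.1.** By (2.2) and Remark 2.1.2, $S_{k+1}$ lies within $\sqrt2\delta$ of a line. This line is a graph of slope at most 1 in absolute value over one of the coordinates, which we call $\xi$. In the other coordinate, points of $S_{k+1}$ deviate from the graph by at most $2\delta$. Therefore

$$|x-x'|\le2|\xi(x)-\xi(x')|+4\delta,\qquad x,x'\in S_{k+1}.\tag{2.3}$$

**B.2.** For $k+1\le j\le2k+2$, let $v_j$ be the chosen maximizer of $\xi$ on $S_j$. Put $e_j=\varepsilon(v_j)$ and $d_j=\xi(v_j)-\xi(v_{j+1})\in[0,1]$. By (2.2), the linearization $\ell_j$ of $f$ at $v_j$ is at most $f^*+\delta$ on $S_{j+1}$. With (2.3) this gives

$$e_j\le2d_j+5\delta.\tag{2.4}$$

For $k+2\le j\le2k+1$, put $\vartheta_j=d_j/(d_{j-1}+d_j)$, with $0/0=0$. The point $\vartheta_jv_{j-1}+(1-\vartheta_j)v_{j+1}$ has the same $\xi$ as $v_j$, so it lies within $4\delta$ of $v_j$. Evaluating $\ell_j$ there, we obtain

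$$e_j\le\vartheta_je_{j-1}+5\delta.\tag{2.5}$$

**B.3.** If $d_j\le\delta$ for some $j\in[k+1,2k+1]$, then (2.4) and (2.5) give $e_{2k+1}\le(7+5k)\delta$.

Otherwise we use $\vartheta_j\le\frac12\sqrt{d_j/d_{j-1}}$. Since $q^{3/2}>1/2$,

$$\prod_{j=k+2}^{2k+1}\vartheta_j\le2^{-k}\delta^{-1/2}\le\delta.$$

As $e_{k+1}\le1$, (2.5) again gives $e_{2k+1}\le(7+5k)\delta$.

**B.4.** The same bound holds at the chosen minimizer of $\xi$ on $S_{2k+1}$. By (2.3), every point of $S_{2k+1}$ is within $4\delta$ of the segment joining these two points. Hence $\varepsilon\le(11+5k)\delta$ on $S_{2k+1}$, which contains $x_t$ for all $t>10k$. ■

### 2.2.2. Sandwich Method ($n=3$)

The method runs in stages, with $h=1,\frac12,\frac14,\dots$ A stage starts with $\varepsilon\le h$ on the whole level set, and will end with $\varepsilon\le h/2$ on the whole level set.

**A. Description of a stage**

**1) Flattening.** Let $N$ be the least integer with $q^N\le h/64$. Make $N$ calls at centroids of the current level set, testing for termination after each. Let $\bar S$ be the resulting level set, $\bar x$ the best point and $v=f(\bar x)$.

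By (2.2) and Remark 2.1.2, $v\le f^*+h/64$, and $\bar S$ lies within $h/32$ of a plane. Let $\Pi:\mathbb R^3\to\mathbb R^2$ be the orthogonal projection onto this plane, followed by an affine bijection. By John's theorem [Jo 1948], we can choose the bijection so that $\Pi\bar S$ lies between the discs of radii $\frac12$ and $1$ about the origin.

Call $x\in\bar S$ *good* if $f(x)\le v+h/8$. Good points form a convex set, which contains $\bar x+\frac18(\bar S-\bar x)$. We maintain two subsets of the unit disc:

- $P$, the projection of the convex hull of $\bar x+\frac18(\bar S-\bar x)$ and of the good points found so far;
- $O=\Pi S(t)$, the projection of the current level set.

On the boundary $\Sigma$ of the square $[-2,2]^2$, put

$$\phi(u)=\operatorname{dist}(u,P)-\operatorname{dist}(u,O).$$

**2) Tests.** A *test at $u\in\Sigma$* does nothing if $\phi(u)\le0$. Otherwise let $\Delta$ be the closed disc about $u$ whose radius is the mean of the two distances, and let $X_1=\bar S\cap\Pi^{-1}\Delta$. For $k=1,\dots,14$, call the oracle at the centroid $c_k$ of $X_k$ and set

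$$X_{k+1}=\{x\in X_k\mid\langle f'(c_k),x-c_k\rangle\le0\}.$$

**3) Rounds.** Let $J$ be the least integer with $\delta:=4^{-J}\le h^{1/s}/(128c_s)$. For $j=0,\dots,J$, make three tests at each point of the grid of spacing $2^{-j}$ on $\Sigma$, corners included.

**B. Efficiency estimate.** For $f\in\mathcal F_s$ and all $t$, $\ \varepsilon(x_t)\le C_st^{-2s}$.

**Proof.**

**B.1.** $P$ grows and $O$ shrinks, so $\phi$ never increases. We claim that a test reduces a positive $\phi(u)$ to at most half its value.

If some $c_k$ is good, then $P$ now meets $\Delta$, and the claim holds. Otherwise apply (2.1) to the new model $f_t$, with threshold $v+h/8$. Since $f_t\le f\le v+h$ on $\bar S$, the number $m=\min_{X_1}f_t$ satisfies

$$v+h/8-m\le q^{14}(v+h-m).$$

As $q^{14}<1/8$, this forces $m>v$. So $O$ now misses $\Delta$, and the claim holds again.

**B.2.** The distance to a closed convex set is convex. Its gradient is $(u-\pi u)/|u-\pi u|$, where $\pi$ is the projection onto the set. This gradient is 1-Lipschitz where the distance is at least 1, which for $P$ and $O$ is the case on $\Sigma$. Hence the maximum of $\phi$ on $\Sigma$ exceeds its maximum on the $j$-th grid by at most $4^{-j}/8$.

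Initially $\phi\le4$. If $\phi\le4^{1-j}$ before round $j$, then afterwards $\phi\le4^{-j}/2$ on the grid, and so $\phi\le4^{-j}$ on $\Sigma$. At the end, $\phi\le\delta$.

Let $o\in O\setminus P$, and let $o'$ be its nearest point in $P$. The ray from $o'$ through $o$ meets $\Sigma$ at a point $u$, and

$$\operatorname{dist}(u,P)=|u-o|+|o-o'|\ge\operatorname{dist}(u,O)+|o-o'|.$$

Thus every point of $O$ is within $\delta$ of $P$.

**B.3.** $P$ contains a disc of radius $1/16$ about a point $\Pi a$ with $a\in\bar S$. Take $x$ in the final level set and put $x'=x+16\delta(a-x)$. Write $\Pi x=o'+\delta w$ with $o'\in P$ and $|w|\le1$. Then

$$\Pi x'=(1-16\delta)o'+16\delta\bigl(\Pi a+(1-16\delta)w/16\bigr)\in P.$$

So $x'\in\bar S$ has the same projection as a good point, and is within $h/16$ of it. Therefore $\varepsilon(x')\le h/64+h/8+h/16<h/4$.

The function $g(\tau)=f(x+\tau(a-x))$ has oscillation at most $h$ on $[0,h^{1/s}]$, an interval containing $16\delta$. By Remark 2.1.3,

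$$f(x)-f(x')\le16\delta\cdot2c_sh^{1-1/s}\le h/4.$$

Hence $\varepsilon(x)\le h/2$, as the next stage requires.

**B.4.** All calls of a stage lie in its initial level set, so their errors are at most $h$. Their number is at most $N+C2^J\le C_sh^{-1/(2s)}$. Summing over the stages so far, every call of this stage has index $t\le C_sh^{-1/(2s)}$. ■

### 2.2.3. Walking Method (any $n$)

**A. Description**

A *walk* has a target $c\in Q$, a first step $\eta\in(0,1]$, and a step bound $\rho>0$ which may vary from call to call. It starts at the best point $x$. Write $c=x+\bar\tau u$ with $|u|=1$ and $\bar\tau\ge0$. Call the oracle at the points $x+\tau_ju$, $j\ge1$, where

$$\tau_0=0,\qquad\tau_1=\min\{\eta,\bar\tau\},\qquad\tau_{j+1}=\min\{2\tau_j,\ \tau_j+\rho,\ \bar\tau\}.$$

Stop at the first $j\ge1$ with $\tau_j=\bar\tau$ or $\langle f'(x+\tau_ju),u\rangle\ge0$. The values decrease up to $\tau_{j-1}$, so the better of the last two points is the new best point. A step is *full* if it has length $\rho$ and is not the last one.

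**Initialization:** call the oracle at any point of $Q$, and set $X_1=Q$.

**$k$-th cycle:** walk to the centroid $c_k$ of $X_k$, with $\eta=q^k$ and $\rho=q^{k/s}$. Let $\ell_k$ be the last linearization obtained, and set $X_{k+1}=\{x\in X_k\mid\ell_k(x)\le\ell_k(c_k)\}$.

**B. Efficiency estimate.** For $f\in\mathcal F_s$ and all $t$, $\ \varepsilon(x_t)\le(C_sn/t)^s$.

**Proof.**

**B.1. Lemma.** Every walk has the following properties.

(a) Its last linearization $\ell$, obtained at call $t$, satisfies $\ell(c)\ge f^*(t)$.

(b) All but at most $2+\log_2(1/\eta)$ of its steps are full.

(c) Each of its calls has error at most $C_s(\varepsilon(x)+\eta+\rho^s)$, where $\rho$ is the bound for that call.

□ By the stopping rule, $\ell(c)$ is at least the last value of $f$, which gives (a). A step that is not first, last or full doubles $\tau_j$, which gives (b).

For the first call, (c) follows from the Lipschitz property. If the walk continues after $\tau_j$, then $g(\tau)=f(x+\tau u)$ decreases on $[0,\tau_j]$, so its oscillation there is at most $\varepsilon(x)$. The next step has length $\sigma\le\min\{\tau_j,\rho\}$. Remark 2.1.3 with $J=[\tau_j-\sigma,\tau_j]$ gives $g(\tau_{j+1})\le g(\tau_j)+c_s(\varepsilon(x)+\rho^s)$. ■

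**B.2.** By (a) and (2.1), the best error after $k$ cycles is at most $q^k$. By (c), all errors in cycle $k$ are at most $C_sq^k$. By (b), this cycle makes at most $q^{-k/s}+2+\log_2q^{-k}\le C_sq^{-k/s}$ calls. Its calls therefore have indices

$$t\le1+\frac{C_sq^{-k/s}}{1-q^{1/s}}\le C_snq^{-k/s}.\qquad■$$

### 2.2.4. Slicing Method (any $n$)

To go below $t^{-s}$, we need targets whose total movement does not grow with the accuracy.

**A. Description**

**Parameters:** $a=1/(n+2)$, and a positive sequence $\rho_t$ which, for large $t$, is nonincreasing and lies in $[t^{-2},t^{-1}]$. We assume that

$$\sum_{t<i\le\exp(t^a)}\rho_i\to\infty\qquad(t\to\infty).\tag{2.6}$$

**Clearing a cube.** For a given $\eta\in(0,1]$, put $\Lambda=\{x\in Q\mid f_t(x)<f^*(t)-\eta\}$. This convex set shrinks as $t$ grows. All walks use the first step $\eta$, and the bound $\rho_t$ at call $t$. The following recursion makes $\Lambda$ disjoint from an axis-parallel cube $U$ of dimension $m\le n$.

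1) If $U$ misses $\Lambda$, do nothing.

2) Otherwise, if $\operatorname{diam}U\le\eta$, walk to a point of $U\cap Q$. By Lemma 2.2.3.B.1(a), this clears $U$.

3) Otherwise, clear the $m$ central slices of $U$, which are cubes of dimension $m-1$. By convexity, $U\cap\Lambda$ now lies in one of the $2^m$ subcubes of half the side. Clear that subcube.

A *run* clears a unit cube containing $Q$. After a run, $\Lambda$ is empty, so the best error is at most $\eta$.

**Schedule.** Define $M_0=0$, $M_m=2m(M_{m-1}+\sqrt n)$ and $M=1+M_n$. Take $t_1$ large, and let $t_{j+1}$ be the least integer with $\sum_{2t_j<i\le t_{j+1}}\rho_i>M$. The first $t_1$ calls are arbitrary points of $Q$. Run $j$ starts at call $t_j+1$ and uses $\eta_j=\exp(-2st_j^a)$. When it ends, the best point is repeated up to call $t_{j+1}$.

**B. Efficiency estimate.** The schedule can be kept, and $\varepsilon(x_t)=O(\rho_t^s)$ uniformly over $\mathcal F_s$.

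**Proof.**

**B.1.** By induction on $m$, a run makes at most $C_n\ln^n(2/\eta)$ walks.

The polygonal line through the targets used for an $m$-cube of side $\sigma$ has length at most $M_m\sigma$. Indeed, the slices and the connecting segments contribute at most $m(M_{m-1}+\sqrt n)\sigma=M_m\sigma/2$, and by induction the subcube contributes at most $M_m\sigma/2$.

Let $c_k$ be the $k$-th target of a run and $z_k$ the best point after the $k$-th walk. Since $z_k\in[z_{k-1},c_k]$, for $k\ge2$ we have

$$|z_k-z_{k-1}|\le|z_{k-1}-c_{k-1}|-|z_k-c_k|+|c_k-c_{k-1}|.$$

Also $|z_1-z_0|\le1-|z_1-c_1|$. Summing, the full steps of a run have total length at most $M$.

**B.2.** For $t_1$ large, run $j$ has at most $C_{n,s}t_j^{a(n+1)}\le t_j$ steps that are not full. If it were unfinished at call $t_{j+1}$, then by the monotonicity of $\rho_t$ its full steps would have total length at least $\sum_{2t_j<i\le t_{j+1}}\rho_i>M$. So it ends in time.

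**B.3.** Since $\rho_i\le1/i$, we have $\sum_{t_j<i\le t_{j+2}}\rho_i\le2(M+2)$. For $t_1$ large, (2.6) then gives $t_{j+2}\le\exp(t_j^a)$. Hence, for $t_{j+1}<t\le t_{j+2}$,

$$\eta_{j+1}\le\eta_j\le t^{-2s}\le\rho_t^s.$$

During these calls the best error is at most $\eta_j$, so Lemma 2.2.3.B.1(c) gives $\varepsilon(x_t)\le C_s\rho_t^s$. The first $t_2$ calls affect only the constant. ■

**Remark.** The sequence $\rho_t=(t\ln t\cdots\ln_kt)^{-1}$ qualifies, since the sum in (2.6) equals $\ln_k(t^a)-\ln_{k+1}t+o(1)$. If $\gamma_t$ has the form (0.1) and $\sum\gamma_t^{1/s}=\infty$, then either all $a_j$ equal $s$, or the first one that differs from $s$ is smaller. In both cases $\gamma_t\ge\rho_t^s$ for large $t$. This completes the positive statements of the Theorem.

## 3. Lower bounds

Throughout this section, $\gamma_t$ is a positive sequence such that

$$n=3\ \text{ and }\ \gamma_t=o(t^{-2s}),\qquad\text{or}\qquad n\ge4\ \text{ and }\ \sum\gamma_t^{1/s}<\infty.\tag{3.1}$$

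### 3.1. Notation

Let $\mathcal B$ be the space of $C^\infty$ functions whose derivatives of every order $\ge1$ are bounded. Put $\|g\|_s=|g(0)|+[g]_s$. For a function $F$ that attains its minimum on $\mathbb R^n$, let $X^*(F)$ be its set of minimizers and let $\varepsilon_F=F-\min F$.

Fix a convex $C^\infty$ function $\theta$ on $\mathbb R$ that vanishes exactly on $(-\infty,0]$ and equals $\tau-1$ for $\tau\ge2$. It can be obtained by mollifying $(\tau-1)_+$. Then $0\le\theta'\le1$ and $\theta(\tau)\ge\tau-1$.

**Remark 3.1.1.** If $g_1$ and $g_2$ are convex, so is $g_1+\theta(g_2-g_1)$. Indeed, this expression is convex in the pair $(g_1,g_2)$ and nondecreasing in each argument.

**Remark 3.1.2.** By the chain rule, $[\theta\circ g]_s$ is bounded in terms of $n$, $s$ and $[g]_s$. The seminorm $[\cdot]_s$ is translation invariant, and $[d^sg(\cdot/d)]_s\le[g]_s$ for $0<d\le1$.

### 3.2. Grafting

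The next lemma inserts a small copy of $G$ into the flat bottom of $F$, without changing $F$ on a prescribed set.

**Lemma.** *Let $F\in\mathcal B$ be convex with $X^*(F)\neq\emptyset$. Let $Z$ be a compact set disjoint from $X^*(F)$, let $R>0$, and let $\eta\in(0,1)$ be a tolerance. There are $\alpha,\lambda\in(0,\eta]$ with the following property. For every convex $G\in\mathcal B$ with $G\ge0$, $\|G\|_s\le R$ and $X^*(G)\cap X^*(F)\ne\emptyset$, the graft*

$$\hat F=F+\lambda\,\theta\bigl(2+G-(\alpha/\lambda)\varepsilon_F\bigr)\in\mathcal B$$

*satisfies:*

*(a) $\hat F-(1-\alpha)F$ is convex, $\hat F\ge F$, and $\|\hat F-F\|_s\le\eta$;*

*(b) $\hat F=F$ on $Z$;*

*(c) $\varepsilon_{\hat F}\ge(1-\alpha)\varepsilon_F+\lambda\varepsilon_G$, with equality on $X^*(F)$. In particular, $X^*(\hat F)=X^*(F)\cap X^*(G)$.*

□ On $Z$, the function $\varepsilon_F$ has a positive lower bound and the functions $G$ have a common upper bound. Fix $L\ge1$ such that $L\varepsilon_F\ge2+G$ on $Z$ for all these $G$, and put $\lambda=\alpha/L$. This gives (b). By Remark 3.1.2, the norm bound in (a) holds for all $G$ once $\alpha$ is small. Next,

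$$\hat F=\min F+(1-\alpha)\varepsilon_F+\lambda\bigl[L\varepsilon_F+\theta(2+G-L\varepsilon_F)\bigr].$$

The bracket is convex by Remark 3.1.1, which completes (a). It is at least $1+G$, with equality on $X^*(F)$. Hence $\min\hat F=\min F+\lambda(1+\min G)$, and (c) follows. ■

**Remark 3.2.1.** The complement of $X^*(F)$ is the increasing union of the interiors of compact subsets. So if finitely many search points avoid $X^*(F)$ on some event, we can choose $Z$ to contain them in its interior, at an arbitrarily small loss of probability. By (b) and locality, the graft then changes neither these points nor the next one.

### 3.3. One bad call

Call $G\in\mathcal B$ *admissible* if it is convex and nonnegative, $\|G\|_s\le R$, and $X^*(G)$ contains a nonempty open subset of the ball $\{|x|<2\}$. The constant $R=R(n,s)$ is fixed in step 5 below.

**Proposition.** *Assume (3.1). Take any method on the admissible functions, any $A>0$ and any $\beta\in(0,1)$. There is an admissible $G$ on which, with probability at least $1-6\beta$, some index $t$ satisfies*

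$$x_1,\dots,x_t\notin X^*(G),\qquad\varepsilon_G(x_t)\ge A\gamma_t.$$

**Proof.** Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$. Let $B$ be the closed unit ball of $\mathbb R^{n-1}$, and let $r=|y|-1$.

**1) Parameters.** Put $\kappa=16^{-s}/s$ and $\rho_t=(A\gamma_t/\kappa)^{1/s}$. For $0<h\le1/12$, let $U$ be a maximal set of unit vectors of $\mathbb R^{n-1}$ with mutual distances at least $12\sqrt h$. Then $|U|\ge h^{-(n-2)/2}/C_n$. The caps

$$K_u=\{y\mid|y|\le1+9h,\ \langle u,y\rangle\ge1-5h\},\qquad u\in U,$$

are disjoint, because $|y-u|^2\le28h+81h^2<36h$ on $K_u$. We fix $h$ so small that

$$\sum_t\min\{1,\rho_t/h\}\le\beta|U|.\tag{3.2}$$

For $n\ge4$ this is possible because $\sum_t\min\{h,\rho_t\}\to0$ as $h\to0$, by dominated convergence. For $n=3$ and any $\delta>0$, we have $\rho_t\le\delta^2t^{-2}$ beyond some $t_0$. The left side of (3.2) is then at most $t_0+2\delta h^{-1/2}$, so it is $o(h^{-1/2})$.

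Finally, choose $t_1$ with $\sum_{t>t_1}\rho_t\le\beta h$. All grafts in this proof have the tolerance

$$\eta=\min\{1/(2t_1+2),\ \kappa(\beta h)^{s-1}\}.$$

**2) Hiding the bottom.** Start with

$$G_0(y,z)=h^s\theta(r/h)+\theta(|z|-1),\qquad X^*(G_0)=B\times I_0,\quad I_0=[-1,1].$$

For $t\le t_1$ we construct $G_t$ with $X^*(G_t)=B\times I_t$, such that the first $t$ points generated on $G_t$ avoid $X^*(G_t)$ with probability at least $1-\beta t/t_1$.

Given $G_{t-1}$, choose $Z$ for its first $t-1$ points by Remark 3.2.1, losing probability at most $\beta/(2t_1)$. Among sufficiently many disjoint nondegenerate closed subintervals of $I_{t-1}$, there is one, $I_t$, that contains the last coordinate of the $t$-th point with probability at most $\beta/(2t_1)$. Let $G_t$ be the graft of $\theta(z-\max I_t)+\theta(\min I_t-z)$ into $G_{t-1}$. It has the required properties. Write $I=I_{t_1}$.

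**3) The hidden slope.** Choose $Z$, disjoint from $B\times I$, whose interior contains the first $t_1$ points generated on $G_{t_1}$ on an event $\mathcal E$ of probability at least $1-2\beta$. For $u\in U$, write $\tau=\langle u,y\rangle$, and let $G^u$ be the graft of $h\,\theta((1-h-\tau)/h)$ into $G_{t_1}$. We use the same $\alpha$ and $\lambda$ for all $u$. On $\mathcal E$, the first $t_1$ points generated on $G^u$ do not depend on $u$.

The factors $1-\alpha$ of all the grafts have product at least $\frac12$. By Lemma 3.2 and induction,

$$\|G^u-G_0\|_s\le\tfrac12,\qquad\varepsilon_{G^u}\ge\tfrac12G_0,\qquad E:=G^u-\tfrac12h^s\theta(r/h)\ \text{ is convex}.\tag{3.3}$$

On $\Omega=\{y\in B\mid\tau\le1-3h\}\times I$, the equality case of Lemma 3.2(c) gives $\varepsilon_{G^u}=\lambda(1-2h-\tau)$. Thus $E$ is affine on a set with nonempty interior. With $c=\min G^u+\lambda(1-2h)$, convexity yields

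$$E\ge c-\lambda\tau\ \text{ on }\mathbb R^n,\quad\text{with equality on }\Omega.\tag{3.4}$$

**4) The wall.** Define $d>0$ by $d^s=\lambda\beta h$. Since $\lambda\le\eta$,

$$d^s\le\kappa(\beta h)^s,\qquad8d\le\beta h,\qquad2\lambda\le\tfrac14d^{s-1}\le\tfrac14h^{s-1}.\tag{3.5}$$

Let $\psi(\sigma)=\frac14\int_0^{\sigma_+}(v/(1+v))^{s-1}dv$. This function is convex, has slope at most $\frac14$, and satisfies $[\psi]_s<\infty$. Moreover $\psi(\sigma)\ge2^{-s-1}\sigma^s/s$ on $[0,1]$.

For $b\in[1-5h,1-4h]$, put $w_1(\tau)=2\lambda d\,\theta((\tau-b)/d)$. Let $w_2$ be the convolution of $h^s\psi((\tau-b-4d)/h)$ with an even smooth probability density supported in $[-d,d]$. Then $w_2=0$ for $\tau\le b+3d$. By Jensen's inequality, convolution can only increase the function, so

$$\tfrac12w_2(\tau)\ge\kappa\min\{\tau-b,h\}^s\qquad\text{for }\tau\ge b+8d.\tag{3.6}$$

Set $W=w_1(\tau)+w_2(\tau)$ and

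$$\Gamma=W+h^s\theta(r/h-W/h^s)-h^s\theta(r/h),\qquad G=G^{u,b}=G^u+\tfrac12\Gamma.$$

We have $\Gamma\ge0$, because $\theta'\le1$. Also

$$G=E+\tfrac12\bigl[W+h^s\theta(r/h-W/h^s)\bigr],\tag{3.7}$$

which is convex by (3.3) and Remark 3.1.1.

The wall is localized:

$$\Gamma=0\quad\text{if }\ \tau\le b\ \text{ or }\ r\ge9h.\tag{3.8}$$

In the first case $W=0$. In the second, we use that $w_1+w_2$ has slope at most $\frac12h^{s-1}$, and that $\tau-b\le r+5h$. These give $r/h-W/h^s\ge(r-5h)/(2h)\ge2$. Both arguments of $\theta$ then lie where it is affine, and the terms of $\Gamma$ cancel.

By (3.4) and (3.7), $G\ge c-\lambda\tau+\frac12W$, with equality on $\Omega$. Moreover $\frac12w_1\ge\lambda(\tau-b-d)$, with equality for $\tau\ge b+2d$. Hence $\min G=c-\lambda(b+d)$. This minimum is attained throughout the part of $\Omega$ where $b+2d\le\tau\le b+3d$, a set with nonempty interior. We obtain

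$$\varepsilon_G(x)\ge\begin{cases}\lambda(b-\tau)&\text{for all }x,\\ \kappa\min\{\tau-b,h\}^s&\text{if }\tau\ge b+8d,\\ \lambda h&\text{if }r\ge9h.\end{cases}\tag{3.9}$$

The first line uses $W\ge0$, and the second uses (3.6). For the third, (3.3) gives $\varepsilon_{G^u}\ge4h^s\ge4\lambda h$, while $G\ge G^u$ and $\min G-\min G^u\le3\lambda h$.

**5) Admissibility.** Put $\xi=y/h$ and $\bar W(\xi)=h^{-s}W(h\xi)$. As a function of $\langle u,\xi\rangle$, $\bar W$ is the sum of two terms. One is an average of translates of $\psi$. The other is a translate of $(d/h)^s\theta(\,\cdot\,h/d)$, multiplied by $2\lambda d^{1-s}\le\frac14$. By Remark 3.1.2, $[\bar W]_s\le C_s$. Now

$$\Gamma=h^s\bigl[\bar W+\theta(|\xi|-1/h-\bar W)-\theta(|\xi|-1/h)\bigr].$$

Here $|\xi|$ may be replaced by a fixed function in $\mathcal B$ that equals $|\xi|$ outside the unit ball and is at most 1 inside it. So $\Gamma\in\mathcal B$, and Remark 3.1.2 gives $[\Gamma]_s\le C_{n,s}$. In the same way $[G_0]_s\le C_{n,s}$. Both functions vanish at the origin. Thus one constant $R=R(n,s)$ makes all the functions $G_t$, $G^u$ and $G^{u,b}$ admissible.

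**6) A random wall is hit.** Choose $u$ uniformly in $U$ and $b$ uniformly in $[1-5h,1-4h]$, independently of each other and of the seed. Let $x_t=(y_t,z_t)$ be the points generated on $G^u$; they do not depend on $b$. Put $\tau_t=\langle u,y_t\rangle$ if $|y_t|\le1+9h$, and $\tau_t=-\infty$ otherwise. Call the index $t$ *cautious* if

$$\tau_t\ge b\qquad\text{and}\qquad\min\{\tau_t-b,h\}<\rho_t.$$

For a fixed seed and a fixed $u$, this has probability at most $\min\{1,\rho_t/h\}$, and it requires $y_t\in K_u$.

Let $t_2$ be the first index with $A\gamma_{t_2}\le d^s$. We exclude four events.

- $\mathcal E$ fails. This has probability at most $2\beta$.
- $\mathcal E$ holds and some $t\le t_1$ is cautious. On $\mathcal E$, each such $y_t$ does not depend on $u$ and lies in at most one cap. By (3.2), the probability is at most $\beta$.
- Some $t>t_1$ is cautious. By the choice of $t_1$, the probability is at most $\beta$.
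- $|\tau_{t_2}-b|\le\beta h$. The probability is at most $2\beta$.

By Fubini's theorem, we can fix $(u,b)$ so that the excluded seeds have probability at most $6\beta$.

Take any other seed. Let $t$ be the first index such that $\tau_t\ge b$ or $t=t_2$. For $i<t$ we have $\tau_i<b$. By (3.8), $G^{u,b}=G^u$ near $x_i$, and by (3.9), $x_i$ does not minimize $G^{u,b}$. So the same first $t$ points are generated on $G=G^{u,b}$.

If $t<t_2$, then $\kappa\rho_t^s=A\gamma_t>d^s$, so $\rho_t>8d$. Since $t$ is not cautious, (3.9) gives $\varepsilon_G(x_t)\ge\kappa\rho_t^s=A\gamma_t$.

If $t=t_2$, then $|\tau_t-b|>\beta h\ge8d$. By (3.9) and (3.5),

$$\varepsilon_G(x_t)\ge\min\{\lambda\beta h,\ \kappa(\beta h)^s\}=d^s\ge A\gamma_t.\qquad■$$

### 3.4. Infinitely many bad calls on one function

Assume (3.1) and fix a method on $\mathcal F_s$. We claim that there is $f\in\mathcal F_s$, with a unique global minimizer in the interior of $Q$, such that

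$$\limsup_{t\to\infty}\ \varepsilon(x_t)/\gamma_t=\infty\qquad\text{almost surely}.\tag{3.10}$$

This gives the negative statements in (ii) and (iii).

**Proof.**

**1) Start.** We construct convex functions $F_j\in\mathcal B$, whose sets of minimizers are nested balls of positive radius, and increasing compact sets $Z_j$ disjoint from $X^*(F_j)$.

Take a closed ball in the interior of $Q$, with center $\bar x$ and radius $\sigma$. Let $F_0$ be a positive multiple of $\theta(|x-\bar x|/\sigma-1)$ with $[F_0]_s\le\frac12$, and let $Z_0=\emptyset$. Stage $j\ge1$ makes two grafts, each with tolerance $2^{-j-2}$. The tolerances sum to $\frac12$, so all the grafted functions belong to $\mathcal F_s$.

**2) Stage $j$.** Let $\Phi$ be a similarity mapping the ball $X^*(F_{j-1})$ onto $\{|x|\le2\}$. The functions $G\circ\Phi$, with $G$ admissible, are bounded in $\|\cdot\|_s$. By Lemma 3.2 they can all be grafted into $F_{j-1}$, without changing it on $Z_{j-1}$, using the same $\alpha$ and $\lambda$. Denote the graft by $\hat F[G]$.

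Run the given method on $\hat F[G]$ and apply $\Phi$ to its points. The graft is defined pointwise, so this rule satisfies the locality condition and is a method on the admissible functions. Apply Proposition 3.3 to it, with $A=j/\lambda$ and $6\beta=2^{-j-1}$. By Lemma 3.2(c), we obtain a function $\hat F_j=\hat F_j[G]$ on which, with probability at least $1-2^{-j-1}$, some $t$ satisfies

$$x_1,\dots,x_t\notin X^*(\hat F_j),\qquad\varepsilon_{\hat F_j}(x_t)\ge j\gamma_t.\tag{3.11}$$

By Remark 3.2.1, choose a compact $Z_j\supset Z_{j-1}$, disjoint from $X^*(\hat F_j)$, such that (3.11) holds with $x_1,\dots,x_t\in\operatorname{int}Z_j$ with probability at least $1-2^{-j}$.

The set $X^*(\hat F_j)$ contains a ball, with some center $\bar x_j$ and radius $0<\sigma_j\le1/j$. Let $F_j$ be the graft of $\theta(|x-\bar x_j|/\sigma_j-1)$ into $\hat F_j$, leaving it unchanged on $Z_j$. Then $X^*(F_j)$ is that ball.

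**3) The limit.** The $F_j$ converge in $\|\cdot\|_s$ to a function $f\in\mathcal F_s$, and their balls of minimizers shrink to a point $x^*$. The factors $1-\alpha$ of all grafts have product at least $\frac12$. By Lemma 3.2(c), for every $j$,

$$f-f(x^*)=\lim_k\varepsilon_{F_k}\ge\tfrac12\max\{\varepsilon_{F_j},\ \varepsilon_{\hat F_j}\}.$$

Hence $x^*$ is the unique minimizer of $f$. Also $f=\hat F_j$ on $Z_j$. By locality and (3.11), the run on $f$ satisfies $\sup_t\varepsilon(x_t)/\gamma_t\ge j/2$ with probability at least $1-2^{-j}$. Letting $j\to\infty$, the supremum is almost surely infinite. Every term is finite, so (3.10) follows. ■

**Proof of (iv).** The sequence $\gamma_t=\exp(-\ln^2t)$ satisfies (3.1) for every $s$ and every $n\ge3$. Repeat the construction with $[F_0]_1\le\frac12$, using $s=j$ at stage $j$. On $\mathcal B$, the norms $\|\cdot\|_j$ are nondecreasing in the integer $j$. So all the functions stay in $\mathcal F_1$, and the sequence converges in each of these norms. Its limit is $C^\infty$ and satisfies (3.10), which rules out every geometric rate. ■
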